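\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bn}{\mathbf{n}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\RS}{R_{\mathscr{S}}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\ep}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{\bf Coverage Probability of Random Intervals\\ under Arbitrary Stopping Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a sample of fixed size, the worst coverage of a binomial, Poisson or negative binomial open interval with monotone limits can be found by checking only the endpoints of the interval and of the parameter range. We study how much of this principle survives optional stopping. It fails already for two-stage intervals of fixed width. However, suppose that the limits are monotone in the maximum likelihood estimator, or enclose it. Then, for every stopping rule, the worst noncoverage probability over a compact range is at most $7/6$ times the worst value at the endpoints. This holds for Bernoulli samples, Poisson samples, and negative binomial samples of shape $r\ge1$. Randomized three-stage rules show that $7/6$ cannot be replaced by $1.146$ in the Bernoulli case or by $1.145$ in the Poisson case. As $r\to0$, the factor $2$ implied by earlier bounds becomes best possible. Finally, for the mean of a one-parameter natural exponential family on a compact range, the best factor valid at all confidence levels tends to $3^{3/4}/2=1.1397\ldots$ as the spacing of the checked points tends to zero.
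\end{abstract}

\section{Sequential Binomial Random Intervals}\label{sec:bin}

Let $X_1,X_2,\ldots$ be independent Bernoulli variables with success probability $p\in(0,1)$. Write $q=1-p$ and $K_n=X_1+\cdots+X_n$, and fix a range $[a,b]$, $a<b$, in the parameter space. A \emph{sampling scheme} is a stopping time $\bn\ge1$ which is almost surely finite for each parameter in $[a,b]$. It may use auxiliary randomization that does not depend on the parameter. It has $s$ \emph{stages} if $\bn$ takes $s$ values. On stopping, we have the count $K=K_{\bn}$, the maximum likelihood estimator $\hp=K/\bn$, and a random interval $(L,U)$ whose limits, possibly infinite, are functions of the observed sample. The noncoverage probability and its worst value are
\[
R(p)=1-\Pr\{L<p<U\mid p\},\qquad R^*=\sup_{p\in[a,b]}R(p).
\]
A \emph{check set} is a closed set $\cS\subseteq[a,b]$ containing $a$, $b$ and all possible values of $L$ and $U$ in $[a,b]$. The components of $[a,b]\setminus\cS$ are its \emph{cells}. Unless another is specified, $\cS$ is the smallest check set, which is finite when $\bn$ is bounded. Put
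\[
\RS=\sup_{p\in\cS}R(p).
\]

Chen \cite[Theorem 1]{Chen07} proved that $R^*=\RS$ if $\bn$ is constant and $L,U$ are monotone functions of $\hp$. A closely related result is due to Wang \cite{Wang07}. We call this equality the \emph{endpoint principle}. It is natural to ask whether the sample size has to be constant. One interim look is enough to destroy the principle, even for the most familiar interval and at high confidence levels.

\begin{theorem}\label{thm:fail}
Let $a<\frac12<b$ and $0<\delta<1$. There exist $\ep>0$ and a nonrandomized two-stage scheme for which the interval $(\hp-\ep,\hp+\ep)$ satisfies $\RS<R^*<\delta$.
\end{theorem}

The proof is in Appendix \ref{app:fail}. The question is therefore how large $R^*/\RS$ can be. Call a random interval \emph{regular} if at least one of the following holds:
\begin{itemize}
\item[(M)] $L$ and $U$ are monotone functions of $\hp$;
\item[(C)] $L\le\hp\le U$.
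\end{itemize}
Condition (M) is the hypothesis of \cite{Chen07}. Under (C), the limits may depend on the sample in any way.

The exact methods for sequential schemes developed by Chen \cite{Chen08}, Frey \cite{Frey} and Chen and Chen \cite{CC} subdivide the parameter range adaptively. The bounds of \cite{Chen08,CC} treat the two tails of $\hp$ separately, using their monotonicity in $p$; see \cite[Section 2.3]{CC}. On a cell, each tail is largest at one of the two ends, and this gives $R^*\le2\RS$. We know of no smaller constant in the literature that is valid for all schemes. Our main result for binomial intervals is as follows.

\begin{theorem}\label{thm:bin}
For every sampling scheme and every regular random interval, $R^*\le\frac76\RS$.
\end{theorem}

Appendix \ref{app:upper} contains the proof. The constant does not depend on the sample sizes, the number of stages, the confidence level or the lengths of the cells. The theorem also covers nonmonotone intervals of fixed sample size that enclose $\hp$. The next result shows that it is close to optimal.

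\begin{theorem}\label{thm:binlow}
Let $[\frac13,\frac34]\subseteq[a,b]$ and $0<\delta\le\frac12$. There exist a randomized three-stage scheme and an interval satisfying both \textup{(M)} and \textup{(C)} such that $\RS\le\delta$ and $R^*>1.146\,\delta$.
\end{theorem}

The construction is in Appendix \ref{app:lower}. To illustrate, suppose that a regular interval has coverage at least $0.95$ on $\cS$. Separate treatment of the tails guarantees coverage $0.90$ on $[a,b]$. Theorem \ref{thm:bin} guarantees $0.9416$, and Theorem \ref{thm:binlow} shows that $0.9427$ cannot be guaranteed. We have not determined where the best constant lies between $1.146$ and $7/6$. Its exact limit for closely spaced endpoints is found in Section \ref{sec:exact}.

\section{Sequential Poisson Random Intervals}

Now let the $X_i$ be Poisson variables with mean $\lambda>0$. We keep the definitions of Section \ref{sec:bin}, with $\widehat\lambda=K/\bn$ in place of $\hp$ and with $[a,b]\subset(0,\infty)$. For constant $\bn$, the endpoint principle is \cite[Theorem 3]{Chen07}; see also \cite{Wang09}. For general schemes, we have

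\begin{theorem}\label{thm:poi}
\textup{(I)} For every sampling scheme and every regular random interval, $R^*\le\frac76\RS$.

\textup{(II)} Let $[\frac17,\frac12]\subseteq[a,b]$ and $0<\delta\le\frac13$. There exist a randomized three-stage scheme and an interval satisfying \textup{(M)} and \textup{(C)} such that $\RS\le\delta$ and $R^*>1.145\,\delta$.
\end{theorem}

The two statements are proved in Appendices \ref{app:upper} and \ref{app:lower}, respectively.

\section{Sequential Negative-Binomial Random Intervals}

Let $\Pr\{X_i=k\}=\binom{k+r-1}{k}p^rq^k$ for $k=0,1,\ldots$, where the shape $r>0$ is known and $p\in(0,1)$. The maximum likelihood estimator is $\hp=\bn r/(\bn r+K)$. For constant $\bn$, the endpoint principle holds for every $r$ by \cite[Theorem 5]{Chen07}. Under optional stopping, the shape matters.

\begin{theorem}\label{thm:nb}
\textup{(I)} If $r\ge1$, then $R^*\le\frac76\RS$ for every sampling scheme and every regular random interval.

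\textup{(II)} Let $1<C<2$. For all sufficiently small $r$, with $[a,b]=[r,1-r]$, there exist a randomized three-stage scheme and an interval satisfying \textup{(M)} and \textup{(C)} such that $R^*>C\RS$.
\end{theorem}

The proofs are again in Appendices \ref{app:upper} and \ref{app:lower}. By (II), no constant below $2$ works for all the families treated in \cite{Chen07}. In particular, the constant $7/6$ cannot be derived from exponential family structure alone. Its proof uses the fact that each nonzero exponent in the likelihood $p^iq^j$ is at least $1$.

\section{General Theorem of Sequential Random Intervals}\label{sec:gen}

The preceding bounds use no information about the cells. With such information we can treat any natural exponential family. Let the $X_i$ have density $\exp(zx-\psi(z))$ with respect to a nondegenerate measure, where $z$ ranges over an open interval. We parameterize by the mean $\theta=\psi'(z)$, write $V(\theta)$ for the variance, and use $\hth=K/\bn$ in place of $\hp$.

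An interval has \emph{margin} $\ep>0$ if $L\le\hth-\ep$ and $U\ge\hth+\ep$. By convention, having margin $0$ means being regular. Define
\[
\gamma(y)=\sqrt{(1+y)^{1+y}(1-y)^{1-y}},\qquad 0\le y\le1.
\]
This function increases from $1$ to $2$, and $\gamma(\frac12)=3^{3/4}/2$.

\begin{theorem}\label{thm:gen}
Consider any sampling scheme, any interval with margin $\ep\ge0$, and any check set $\cS$. Let $h>0$ and $\rho\ge1$ be such that every cell has length at most $h$ and $\sup V\le\rho\inf V$ on every cell. Put $\kappa=h/(h+2\ep)$. Then
\begin{equation}\label{eq:gen1}
R^*\le\gamma\Bigl(\sqrt{1-(1-\kappa^2/4)\rho^{-2}}\Bigr)\,\RS .
\end{equation}
If $\ep>0$, then also
\begin{equation}\label{eq:gen2}
R^*\le\exp\Bigl(\tfrac18\ln^2(1+h/\ep)\Bigr)\,\RS .
\end{equation}
\end{theorem}

The proof, in Appendix \ref{app:gen}, bounds $\ln(R^*/\RS)$ by the capacity of a binary channel.

For example, take the interval $(\hth-\ep,\hth+\ep)$ and add a grid of spacing $\ep/10$ to its endpoints. Then (\ref{eq:gen2}) gives $R^*\le1.0012\,\RS$ for every stopping rule. This may be compared with the Tilt-Bound of Yang, Thompson and Sklar \cite{YTS}, which also passes from a grid to a continuum. Their bound applies to arbitrary events and to several parameters, but it involves a R\'enyi divergence that grows with the sample size. The factors in Theorem \ref{thm:gen} do not involve the sample size.

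All our upper bounds also hold for the closed interval $[L,U]$, by the same proofs, if $\RS$ is replaced by the supremum over $\cS$ of $1-\min(C_L,C_U)$. Here $C_L$ and $C_U$ are the coverage probabilities of $(L,U]$ and $[L,U)$, as in \cite{Chen07}.

\section{Exact Factor for Closely Spaced Endpoints}\label{sec:exact}

Fix a family as in Section \ref{sec:gen} and a range $[a,b]$. Let $\Gamma(h,\ep)$ be the least constant such that $R^*\le\Gamma(h,\ep)\RS$ for all schemes, all intervals with margin $\ep$, and all check sets whose cells have length at most $h$. Inequality (\ref{eq:gen1}) is asymptotically exact for every ratio of margin to spacing.

\begin{theorem}\label{thm:exact}
For every $d\ge0$,
\[
\lim_{h\downarrow0}\Gamma(h,dh)=\gamma\Bigl(\frac1{2+4d}\Bigr).
\qquad\text{In particular,}\qquad
\lim_{h\downarrow0}\Gamma(h,0)=\frac{3^{3/4}}2 .
\]
Moreover, let $d>0$ and $1<C<\gamma(\frac1{2+4d})$, and take
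\begin{equation}\label{eq:round}
L=h\lfloor\hth/h-d\rfloor,\qquad U=h\lceil\hth/h+d\rceil,\qquad
\cS=\{a,b\}\cup(h\mathbb Z\cap[a,b]).
\end{equation}
There is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$ and all sufficiently small $h$ (depending on $\delta$), some nonrandomized two-stage scheme has $\RS\le\delta$ and $R^*>C\delta$.
\end{theorem}

The proof is in Appendix \ref{app:exact}. The interval (\ref{eq:round}) is simply $\hth\pm dh$ rounded outward to multiples of $h$. Thus, in this limit, two stages already do as much harm as any stopping rule.

\appendix

\section{Proof of Theorem \ref{thm:fail}}\label{app:fail}

Let $n=2m+1\ge3$ and
\[
G(p)=\Pr\{K_n\in\{m,m+1\}\mid p\}=\binom nm(pq)^m .
\]
Choose $m$ so large that $G(\frac12)<\delta$. Put $\ep=\frac1{3n}$ and let $M$ be a large odd multiple of $3n$. Stop at $n$ if $K_n\in\{m,m+1\}$, and at $M$ otherwise.

An early stop gives $|\hp-\frac12|=\frac1{2n}>\ep$, so $R(\frac12)\ge G(\frac12)$. Hoeffding's inequality \cite{Hoeffding} gives $R(p)\le G(p)+2e^{-2M\ep^2}$ for all $p$. Hence $R^*<\delta$ for large $M$.

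All values of $\hp\pm\ep$ are multiples of $1/M$, and $M$ is odd. For large $M$, every $p\in\cS$ therefore satisfies $|p-\frac12|\ge\frac1{2M}$, that is, $4pq\le1-M^{-2}$. It follows that
\[
\RS\le(1-M^{-2})\,G(\tfrac12)+2e^{-2M\ep^2}<G(\tfrac12)\le R^*
\]
for large $M$. \qed

\section{Proofs of Theorems \ref{thm:bin}, \ref{thm:poi}(I) and \ref{thm:nb}(I)}\label{app:upper}

The first two lemmas apply to all the families in this paper, and we write $\theta$ and $\hth$ for the parameter and its estimator. For an event $A$ determined by the observed sample,
\begin{equation}\label{eq:mix}
\Pr\{A\mid\theta\}=\int_A\ell(\theta)\,d\nu .
\end{equation}
Here the likelihood $\ell$ is $p^Kq^{\bn-K}$, $\lambda^Ke^{-\bn\lambda}$, $p^{\bn r}q^K$ or $e^{Kz-\bn\psi(z)}$, according to the family. On samples of length $n$, the measure $\nu$ is the product base measure, weighted by the conditional probability of stopping at $n$. It does not depend on $\theta$. Each likelihood increases for $\theta\le\hth$ and decreases for $\theta\ge\hth$. The use of this fact to obtain monotonicity under optional stopping is due to Chen \cite{Chen08}.

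\begin{lemma}\label{lem:red}
Let the interval have margin $\ep\ge0$, and let $\theta\in[a,b]$ satisfy $R(\theta)>\RS$. Then there exist points $\theta'<\theta<\theta''$ in the closure of one cell, and an event $A$, such that
\[
\Pr\{A\mid\theta\}=R(\theta),\qquad \Pr\{A\mid\theta'\}\le\RS,\qquad \Pr\{A\mid\theta''\}\le\RS,
\]
and $\hth\notin(\theta'-\ep,\theta''+\ep)$ on $A$.
\end{lemma}

\begin{proof}
The point $\theta$ lies in a cell $(c',c'')$. Neither limit takes a value in this cell, so the event that $\theta$ is not covered is $A=\{U\le c'\}\cup\{L\ge c''\}$. On $A$, neither $c'$ nor $c''$ is covered. Thus $\Pr\{A\mid c'\}$ and $\Pr\{A\mid c''\}$ are at most $\RS$. If $\ep>0$ or (C) holds, take $\theta'=c'$ and $\theta''=c''$.

Otherwise $\ep=0$ and (M) holds. The complement of $A$ is then $\{\hth\in J\}$ for an interval $J$, which is nonempty because $\RS<1$. Let $u=\inf J$ and $v=\sup J$. By (\ref{eq:mix}) applied to the complement, $\Pr\{A\mid\cdot\}$ is nonincreasing on $[a,b]\cap(-\infty,u]$ and nondecreasing on $[a,b]\cap[v,\infty)$. Since $R(\theta)>\RS$, we must have $u<\theta<v$. The same monotonicity shows that $\theta'=\max(c',u)$ and $\theta''=\min(c'',v)$ have the required properties.
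\end{proof}

Consequently, to prove $R^*\le C\RS$ with $C\ge1$, it suffices to find for each such triple a single weight $w\in[0,1]$ with
\begin{equation}\label{eq:serve}
\ell(\theta)\le C\,[(1-w)\ell(\theta')+w\ell(\theta'')]
\end{equation}
for all likelihoods having $\hth\notin(\theta'-\ep,\theta''+\ep)$. Indeed, we can then integrate (\ref{eq:serve}) over $A$.

Write $\KL(\alpha,w)=\alpha\ln\frac\alpha w+(1-\alpha)\ln\frac{1-\alpha}{1-w}$. The following two inequalities are standard.

\begin{lemma}\label{lem:amgm}
For $\alpha,w\in(0,1)$ and $x,y>0$,
\[
x^{1-\alpha}y^\alpha\le e^{\KL(\alpha,w)}[(1-w)x+wy],\qquad
\KL(\alpha,w)\le\frac18\ln^2\frac{w(1-\alpha)}{\alpha(1-w)} .
\]
\end{lemma}

\begin{proof}
The first is the weighted arithmetic--geometric mean inequality for $\frac{(1-w)x}{1-\alpha}$ and $\frac{wy}\alpha$. For the second, $\KL(\alpha,w)$ is the first-order Taylor remainder of $\ln(1+e^z)$ between the log-odds of $\alpha$ and of $w$, and this function has second derivative at most $\frac14$.
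\end{proof}

Our aim is to show that, on either side of its mode, $p^iq^j$ with $i,j\ge1$ is within a factor $7/6$ of a convex function of
\[
t(p)=\int_0^p[s(1-s)]^{-2/3}\,ds .
\]
This is the classical parameter in which the log-likelihood has no cubic term at its maximum; see Anscombe \cite{Anscombe}. Define also
\[
T(y)=\frac1{2\sqrt3}\int_y^1s^{-2/3}(1-s)^{-1/2}\,ds,\qquad 0\le y\le1 .
\]

\begin{lemma}\label{lem:concave}
Let $i,j\ge1$ be real, $n=i+j$, $\mu=i/n$ and $f(p)=(p/\mu)^i(q/(1-\mu))^j$. Then $T(f)$ is a concave function of $t$ on each of $\{p\le\mu\}$ and $\{p\ge\mu\}$.
\end{lemma}

\begin{proof}
Put $D=p-\mu$, $v=\mu(1-\mu)$ and $E=(1-2\mu)D$. Then $pq=v+E-D^2$ and $f'=-nDf/(pq)$, where primes denote derivatives in $p$. Let
\[
W=6pq-2(1-2p)D=6v+4E-2D^2=4pq+2v+2D^2>0 .
\]
For $p\ne\mu$,
\[
\frac{dT(f)}{dt}=\frac{nDf^{1/3}}{2\sqrt3\,(pq)^{1/3}(1-f)^{1/2}},\qquad
\frac d{dp}\ln\Bigl|\frac{dT(f)}{dt}\Bigr|=\frac1{6pqD}\Bigl[W-nD^2\,\frac{2+f}{1-f}\Bigr].
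\]
Since $dT(f)/dt$ has the sign of $D$, it suffices to show that the last bracket is nonpositive. With $W_-=W-2nD^2$ and $W_+=W+nD^2>0$, this says that
\[
\Lambda:=\frac{W_-}{fW_+}\le1 .
\]
We have $W_-'W_+-W_-W_+'=3nD(DW'-2W)=-12nD(3v+E)$, and so
\[
\Lambda'=-\frac{nD}{pqfW_+^2}\,\bigl[12pq(3v+E)-W_-W_+\bigr].
\]
Expanding with $E^2=(1-4v)D^2$ shows that this bracket equals $2D^2Q$, where
\[
Q=(n+1)(n-2)D^2+2(n+1)(1-2\mu)D+(3n+2)v-2 .
\]
If $n=2$, then $\mu=\frac12$ and $Q=0$. If $n>2$, we complete the square and use $n^2v=ij$ to get
\[
(n-2)Q=(n+1)\bigl[(n-2)D+1-2\mu\bigr]^2+3(i-1)(j-1)\ge0 .
\]
Thus $\Lambda$ is largest at $p=\mu$, where it equals $1$.
\end{proof}

\begin{lemma}\label{lem:profile}
Let $\Phi:[0,T(0)]\to[0,1]$ be the inverse of $T$. There is a convex nonincreasing function $\Psi$ with $\Psi\le\Phi\le\frac76\Psi$.
\end{lemma}

\begin{proof}
We have $\Phi(0)=1$ and $\Phi'=-2\sqrt3\,\Phi^{2/3}(1-\Phi)^{1/2}$. Hence $\Phi$ is concave on $[0,x_1]$ and convex on $[x_1,T(0)]$, where $\Phi(x_1)=\frac47$. Let $\Psi$ be the greatest convex minorant of $\Phi$. For some $x_2\ge x_1$, it is affine on $[0,x_2]$ and equals $\Phi$ on $[x_2,T(0)]$. It is nonincreasing, being convex, nonnegative and zero at the right end.

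We use two tangent lines of $\Phi$. Substituting $s=(1-u^2)^3$ in the definition of $T$ gives, for $0\le\xi\le1$, the parametrization
\[
x=\int_0^\xi\frac{du}{\sqrt{1-u^2+u^4/3}},\qquad \Phi(x)=(1-\xi^2)^3,\qquad
-\Phi'(x)=6\xi(1-\xi^2)^2\sqrt{1-\xi^2+\xi^4/3}.
\]
For $0\le y\le1$,
\[
\Bigl(1-y+\frac{y^2}3\Bigr)\Bigl(1+\frac y2+\frac{y^2}5\Bigr)^2
=1-\frac{y^2}{300}(5+35y-17y^2-8y^3-4y^4)\le1 .
\]
Therefore $\xi+\xi^3/6+\xi^5/25\le x\le\arcsin\xi$, and we obtain the following values.
\[
\begin{array}{c|c|c|c}
\xi&\Phi(x)&-\Phi'(x)&x\\ \hline
0.618&(0.2361,\ 0.2362)&(1.1566,\ 1.1567)&>0.6609\\
0.273&(0.7926,\ 0.7927)&(1.3509,\ 1.3511)&<0.2766
\end{array}
\]
Let $B(x)=1-1.157x$.

The first point lies in the convex part. Its tangent has slope greater than $-1.157$ and intercept greater than $0.2361+1.1566\times0.6609>1$. So $\Phi\ge B$ on $[x_1,T(0)]$. By concavity and $\Phi(0)=B(0)$, also $\Phi\ge B$ on $[0,x_1]$. Hence $\Psi\ge B$.

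The second point lies in the concave part. Its tangent has slope less than $-1.3509<-\frac76\times1.157$ and intercept less than $0.7927+1.3511\times0.2766<\frac76$. So $\Phi\le\frac76B\le\frac76\Psi$ on $[0,x_1]$.

On $[x_1,x_2]$, the function $\Phi-\frac76\Psi$ is convex and nonpositive at both ends, hence nonpositive. Beyond $x_2$ we have $\Phi=\Psi$.
\end{proof}

The likelihoods $q^n$ and $p^n$ are not covered by Lemma \ref{lem:concave}. To handle them, we need an estimate in a different parameter. For the next two lemmas, fix $0<\theta'<\theta<\theta''<1$ and put
\[
\sigma=\frac{\ln(1-\theta)-\ln(1-\theta'')}{\ln(1-\theta')-\ln(1-\theta'')}\in(0,1).
\]

\begin{lemma}\label{lem:power}
Let $g(p)=p^kq^l$, where $k\ge1$ is an integer, $l\ge1$ is real, and $\mu=k/(k+l)\ge\theta''$. Then
\[
g(\theta'')-g(\theta)\ge\sigma^{17/6}\,[g(\theta'')-g(\theta')].
\]
\end{lemma}

\begin{proof}
For $0\le p\le\mu$, use the variable $s=\ln\frac q{1-\mu}\in[0,s_0]$, where $s_0=-\ln(1-\mu)$. Put $\Delta(s)=g(\mu)-g(p)$. Then $\Delta(0)=0$, and
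\[
\Delta'(s)=l\,p^{k-1}q^l(e^s-1)
\]
is log-concave in $s$. We claim that
\begin{equation}\label{eq:elast}
s\Delta'(s)\le\tfrac{17}6\,\Delta(s).
\end{equation}

Case (i): $k=1$. Here $\Delta'$ is proportional to $e^{ls}(e^s-1)$, so $\Delta$ is a power series with nonnegative coefficients. Hence $s\Delta'/\Delta$ is nondecreasing. Its value at $s_0=\ln(1+1/l)\le\ln2$ is
\[
s_0(l+1)\Bigl(1+\frac1l\Bigr)^l=\frac{s_0/2}{\sinh(s_0/2)}\exp\Bigl(\frac{s_0}2\coth\frac{s_0}2\Bigr)\le2^{3/2}<\frac{17}6,
\]
since $x\le\sinh x$ and $x\coth x$ is increasing for $x>0$.

Case (ii): $k\ge2$. Put $c=l/k$. The function $q/p$ is convex in $s$, with value $c$ and derivative $c(1+c)$ at $s=0$. Also $(k-1)c\ge\max(c,\frac12)\ge\frac{1+c}3$. With $y=(1+c)s$, we obtain
\[
\frac{s\Delta''}{\Delta'}=s\Bigl[l-(k-1)\frac qp\Bigr]+\frac{se^s}{e^s-1}
\le cs-(k-1)c(1+c)s^2+1+s\le1+y-\frac{y^2}3\le\frac74 .
\]
Thus $\Delta'(u)\ge(u/s)^{7/4}\Delta'(s)$ for $u\le s$. Integration gives $s\Delta'(s)\le\frac{11}4\Delta(s)$, which completes the proof of (\ref{eq:elast}).

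Let $s_1<s_2<s_3$ correspond to $\theta'',\theta,\theta'$, so that $\sigma=(s_2-s_1)/(s_3-s_1)$. By log-concavity, $\Delta'(u+s_1)/\Delta'(u)$ is nonincreasing in $u$. By (\ref{eq:elast}), so is $\Delta(u)/u^{17/6}$. These two facts give, in turn,
\[
\frac{g(\theta'')-g(\theta)}{g(\theta'')-g(\theta')}
=\frac{\int_0^{s_2-s_1}\Delta'(u+s_1)\,du}{\int_0^{s_3-s_1}\Delta'(u+s_1)\,du}
\ge\frac{\Delta(s_2-s_1)}{\Delta(s_3-s_1)}\ge\sigma^{17/6}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weight}
For the Bernoulli family, and for the negative binomial family with $r\ge1$, there is $w\in[0,1]$ such that \textup{(\ref{eq:serve})} holds with $C=\frac76$ for every likelihood whose mode is outside $(\theta',\theta'')$.
\end{lemma}

\begin{proof}
For each likelihood, the admissible weights form a closed subinterval of $[0,1]$. Such intervals have a common point if any two of them meet. The weight $0$ is admissible for all likelihoods with mode at most $\theta'$, and the weight $1$ for all those with mode at least $\theta''$. So consider $f=p^iq^j$ of the first kind and $g=p^kq^l$ of the second. Then $j,k\ge1$, and each of $i,l$ is either $0$ or at least $1$.

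Case (i): $i,l\ge1$. Normalize $f$ and $g$ to have maximum $1$. By Lemmas \ref{lem:concave} and \ref{lem:profile}, the function $\Psi(T(f))$ is convex in $t$ for $p\in[\theta',\theta'']$, and $\Psi(T(f))\le f\le\frac76\Psi(T(f))$. The same holds for $g$. Hence $w=\frac{t(\theta)-t(\theta')}{t(\theta'')-t(\theta')}$ is admissible for both.

Case (ii): $i=l=0$. Both functions are convex in $p$, and we take $w=\frac{\theta-\theta'}{\theta''-\theta'}$.

Case (iii): $i=0$, $l\ge1$. This occurs only in the Bernoulli family, so $k$ is an integer. Take $w=\frac{3(1-\sigma)}{3-2\sigma}$, whose odds are three times those of $1-\sigma$. We have $f(\theta)=f(\theta')^\sigma f(\theta'')^{1-\sigma}$ and $\frac18\ln^23<0.151<\ln\frac76$. So $w$ is admissible for $f$ by Lemma \ref{lem:amgm}.

By Lemma \ref{lem:power}, $g(\theta)\le\beta g(\theta')+(1-\beta)g(\theta'')$ with $\beta=\sigma^{17/6}$. Since $g(\theta')\le g(\theta'')$, it suffices to show that
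\[
\beta x+1-\beta\le\tfrac76[(1-w)x+w],\qquad 0\le x\le1 .
\]
Both sides are affine in $x$, and the inequality is clear at $x=1$. At $x=0$ it reads $(3-2\sigma)(1+6\beta)\ge7\sigma$. Now $\sigma^{-1/6}\ge1+\frac{1-\sigma}6$ gives $6\beta\ge7\sigma^3-\sigma^4$, and
\[
(3-2\sigma)(1+7\sigma^3-\sigma^4)-7\sigma=(1-\sigma)\bigl[(13\sigma^3-6\sigma^2-6\sigma+3)+2\sigma^3(1-\sigma)\bigr].
\]
The cubic has its minimum on $[0,1]$ at $\sigma=(2+\sqrt{30})/13$, where it exceeds $0.03$. So $w$ is admissible for $g$.

Case (iv): $i\ge1$, $l=0$. Interchange $p$ and $q$ in the argument of Case (iii). Lemma \ref{lem:power} applies because $j$ is an integer in both families.
\end{proof}

Lemmas \ref{lem:red} and \ref{lem:weight} prove Theorems \ref{thm:bin} and \ref{thm:nb}(I).

For Theorem \ref{thm:poi}(I), let $0<\theta'<\theta<\theta''$. For large integers $M$, let $w_M$ be the Bernoulli weight given by Lemma \ref{lem:weight} for the points $\theta'/M$, $\theta/M$, $\theta''/M$. Pass to a subsequence along which $w_M\to w$. If $k/n\notin(\theta',\theta'')$, then the mode of $M^kp^k(1-p)^{nM-k}$ is outside $(\theta'/M,\theta''/M)$. At $p=\lambda/M$, this function tends to $\lambda^ke^{-n\lambda}$. Hence (\ref{eq:serve}) holds with $C=\frac76$ and this $w$ for all the required Poisson likelihoods. \qed

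\section{Proofs of Theorems \ref{thm:binlow}, \ref{thm:poi}(II) and \ref{thm:nb}(II)}\label{app:lower}

The three examples come from one construction.

\begin{lemma}\label{lem:constr}
Let $a\le u<\theta_0<v\le b$. Suppose that sampling is stopped at one fixed sample size on an event $A_1$, and at another on a disjoint event $A_2$, with $\hth\le u$ on $A_1$ and $\hth\ge v$ on $A_2$. Put $G(\theta)=\Pr\{A_1\cup A_2\mid\theta\}$, and let $\delta>\max\{G(u),G(v)\}$. Then one can choose a third stage and an interval satisfying \textup{(M)} and \textup{(C)} so that $\RS\le\delta$ and $R^*\ge G(\theta_0)$.
\end{lemma}

\begin{proof}
By continuity, there is $\eta>0$ such that $u+\eta<\theta_0<v-\eta$ and both $G(u+\eta)$ and $G(v-\eta)$ are less than $\delta$. Outside $A_1\cup A_2$, stop at a large sample size $M$. Put
\[
L=\begin{cases}0,&\hth<v,\\ v-\eta,&\hth\ge v,\end{cases}\qquad
U=\begin{cases}u+\eta,&\hth\le u,\\ \infty,&\hth>u.\end{cases}
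\]
Then (M) and (C) hold, $R(\theta_0)\ge G(\theta_0)$, and $\cS\subseteq\{a,u+\eta,v-\eta,b\}$.

At $u+\eta$ and $v-\eta$, the early stops contribute less than $\delta$ to $R$. At $a$ they contribute $\Pr\{A_2\mid a\}\le\Pr\{A_2\mid u\}<\delta$, by (\ref{eq:mix}). At $b$ they contribute $\Pr\{A_1\mid b\}\le\Pr\{A_1\mid v\}<\delta$. Failure to cover $\theta$ at the last stage requires $|\hth-\theta|\ge\eta$. By the law of large numbers, the probability of this tends to $0$ at each of the four points as $M\to\infty$.
\end{proof}

For Theorem \ref{thm:binlow}, let $c=\delta/12.001$. If $K_3=1$, stop at $3$ with probability $67c/3$. If $K_4=3$, stop at $4$ with probability $21c$. Both probabilities are less than $1$, and the two conditions are incompatible. Thus
\[
G(p)=c\,(67pq^2+84p^3q),\qquad G(\tfrac13)=G(\tfrac34)=12c<\delta,\qquad G(0.56)>13.7546\,c>1.146\,\delta .
\]
Apply Lemma \ref{lem:constr} with $u=\frac13$, $\theta_0=0.56$ and $v=\frac34$.

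For Theorem \ref{thm:poi}(II), let $c=\delta/50.64$. If $K_4=2$, stop at $4$ with probability $20e^2c<1$. If $K_7=1$, stop at $7$ with probability $37ec<1$. These conditions are also incompatible, and
\[
G(\lambda)=c\,\bigl[37\,(7\lambda)e^{1-7\lambda}+40\,(2\lambda)^2e^{2-4\lambda}\bigr].
\]
Both $G(\frac17)$ and $G(\frac12)$ are less than $50.631\,c<\delta$, while $G(\frac27)>58\,c>1.145\,\delta$. Apply Lemma \ref{lem:constr} with $u=\frac17$, $\theta_0=\frac27$ and $v=\frac12$.

For Theorem \ref{thm:nb}(II), let $m=\lceil r^{-1}(\ln\frac1r)^{-1/2}\rceil$. Then $mr\to0$ and $r^{mr}\to0$ as $r\to0$. If $X_1=1$, stop at $1$; in this case $\hp<r$. If $K_m=0$, stop at $m$ with probability $r$; in this case $\hp=1$. Thus
\[
G(p)=r\,(p^rq+p^{mr}),\qquad G(r)\le r(1+r^{mr}),\qquad G(1-r)\le r(1+r).
\]
Fix $\theta_0\in(0,2-C)$. Then $G(\theta_0)/r\to2-\theta_0>C$. For small $r$, we may therefore apply Lemma \ref{lem:constr} with $u=r$, $v=1-r$ and some $\delta<G(\theta_0)/C$. \qed

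\section{Proof of Theorem \ref{thm:gen}}\label{app:gen}

We first bound the capacity of a binary channel in terms of its Bhattacharyya coefficient. Bounds of this kind are known; the corresponding inequality for equally likely inputs appears in Fuchs and van de Graaf \cite{FvdG}. We include a proof of the form we need.

\begin{lemma}\label{lem:cap}
Let $0<\alpha<\beta<1$ and $Z=\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}$. There is $w\in(\alpha,\beta)$ such that
\[
\KL(\alpha,w)=\KL(\beta,w)\le\ln\gamma\bigl(\sqrt{1-Z^2}\bigr).
\]
\end{lemma}

\begin{proof}
Let $H$ be the binary entropy in natural units. Put $F(c)=H\bigl(\frac{1-\sqrt{1-c^2}}2\bigr)$ for $0\le c\le1$, so that $H(x)=F(2\sqrt{x(1-x)})$. At $c=1/\cosh s$ we have $F'(c)=s/\sinh s$. Hence $F$ is increasing and convex.

By continuity, the two divergences have a common value $I$ at some $w=\pi\alpha+(1-\pi)\beta$ with $0<\pi<1$. Put $c=2\sqrt{\pi(1-\pi)}$. By Jensen's inequality,
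\begin{align*}
I&=\pi\KL(\alpha,w)+(1-\pi)\KL(\beta,w)
=H(\pi)-wH\Bigl(\frac{\pi\alpha}w\Bigr)-(1-w)H\Bigl(\frac{\pi(1-\alpha)}{1-w}\Bigr)\\
&=F(c)-wF\Bigl(\frac{c\sqrt{\alpha\beta}}w\Bigr)-(1-w)F\Bigl(\frac{c\sqrt{(1-\alpha)(1-\beta)}}{1-w}\Bigr)
\le F(c)-F(cZ).
\end{align*}
The last expression has derivative $F'(c)-ZF'(cZ)\ge0$ in $c$. So it is at most $F(1)-F(Z)=\ln\gamma(\sqrt{1-Z^2})$.
\end{proof}

We now prove the theorem by establishing (\ref{eq:serve}). Let $\theta'<\theta<\theta''$ be as in Lemma \ref{lem:red}. Rescale the natural parameter affinely to a variable $s$ that takes the values $0,\tau,1$ at these three points, and put $\bar\tau=1-\tau$. Write the mean as $\theta'+(\theta''-\theta')M(s)$. Then $M(0)=0$, $M(1)=1$, and $M'$ is proportional to the variance. With $d=\ep/h$, define
\[
\alpha=\frac{\int_0^\tau(d+M)\,ds}{\int_0^1(d+M)\,ds},\qquad
\beta=\frac{\int_0^\tau(d+1-M)\,ds}{\int_0^1(d+1-M)\,ds}.
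\]
Since $M$ is strictly increasing, $0<\alpha<\tau<\beta<1$.

Consider a likelihood with $\hth\le\theta'-\ep$. Its logarithmic derivative in $s$ is a negative multiple of $d_1+M(s)$, where $d_1=(\theta'-\hth)/(\theta''-\theta')\ge d$. Hence $\ell(\theta)=\ell(\theta')^{1-\alpha_1}\ell(\theta'')^{\alpha_1}$, where $\alpha_1$ is defined like $\alpha$ with $d_1$ in place of $d$. The number $\alpha_1$ is a weighted average of $\alpha$ and $\tau$, so $\alpha_1\ge\alpha$. Also $\ell(\theta'')\le\ell(\theta')$. This gives the first of the inequalities
\begin{equation}\label{eq:geo}
\begin{aligned}
\ell(\theta)&\le\ell(\theta')^{1-\alpha}\ell(\theta'')^{\alpha}&&\text{if }\hth\le\theta'-\ep,\\
\ell(\theta)&\le\ell(\theta')^{1-\beta}\ell(\theta'')^{\beta}&&\text{if }\hth\ge\theta''+\ep,
\end{aligned}
\end{equation}
and the second follows by symmetry.

Suppose that $d>0$. The integrands defining $\alpha$ and $\beta$ lie between $d$ and $d+1$. So the odds of $\alpha$ and of $\beta$ are within a factor $1+1/d$ of the odds of $\tau$. Applying Lemma \ref{lem:amgm} to (\ref{eq:geo}) with $w=\tau$ proves (\ref{eq:gen2}).

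For (\ref{eq:gen1}), let $d\ge0$. By (\ref{eq:geo}) and Lemmas \ref{lem:amgm} and \ref{lem:cap}, it suffices to show that
\begin{equation}\label{eq:Z}
Z\ge\rho^{-1}\sqrt{1-\kappa^2/4}.
\end{equation}
Let $m=\min M'$. Then $m\le M'\le\rho m$ and $m\le1\le\rho m$. Therefore $m(d+s)\le d+M(s)\le\rho m(d+s)$. As $\kappa=1/(1+2d)$, we get
\[
\frac{d+M(s)}{\int_0^1(d+M)}\ge\frac{1+\kappa(2s-1)}\rho,\qquad\text{and similarly}\qquad
\frac{d+1-M(s)}{\int_0^1(d+1-M)}\ge\frac{1-\kappa(2s-1)}\rho .
\]
Integration over $[0,\tau]$ and over $[\tau,1]$ yields
\[
\rho\alpha\ge\tau(1-\kappa\bar\tau),\quad \rho\beta\ge\tau(1+\kappa\bar\tau),\quad
\rho(1-\alpha)\ge\bar\tau(1+\kappa\tau),\quad \rho(1-\beta)\ge\bar\tau(1-\kappa\tau).
\]
Hence $\rho Z\ge Z_0:=\tau\sqrt{1-\kappa^2\bar\tau^2}+\bar\tau\sqrt{1-\kappa^2\tau^2}$. With $P=\tau\bar\tau\le\frac14$,
\[
1-Z_0^2=2P\Bigl[1+\kappa^2P-\sqrt{(1+\kappa^2P)^2-\kappa^2}\Bigr]
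=\frac{2\kappa^2}{P^{-1}+\kappa^2+\sqrt{(1-\kappa^2)P^{-2}+2\kappa^2P^{-1}+\kappa^4}} .
\]
This increases with $P$ and equals $\kappa^2/4$ at $P=\frac14$. So (\ref{eq:Z}) holds. \qed

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Put $\kappa=1/(1+2d)$. The function $V$ is positive and uniformly continuous on $[a,b]$, so in Theorem \ref{thm:gen} we may let $\rho\to1$ as $h\to0$. This gives $\limsup\Gamma(h,dh)\le\gamma(\kappa/2)$ for all $d\ge0$. For $d>0$, the matching lower bound follows from the last statement of the theorem, because (\ref{eq:round}) has margin $dh$. For $d=0$, use $\Gamma(h,0)\ge\Gamma(h,d'h)$ and let $d'\downarrow0$. It remains to prove the last statement.

Let $d>0$, and let $\varphi$ be the normal density with mean $0$ and variance $1/\zeta$, where $\zeta=2\kappa\ln\frac{2+\kappa}{2-\kappa}$. Put $\alpha=\frac12-\frac\kappa4$ and $x=\frac\alpha{1-\alpha}$. Then $\varphi(d+1)=x\varphi(d)$ and $\varphi(d+\frac12)=x^\alpha\varphi(d)$, so
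\begin{equation}\label{eq:ratio}
\frac{2\varphi(d+\frac12)}{\varphi(d)+\varphi(d+1)}=\frac{2x^\alpha}{1+x}=2\alpha^\alpha(1-\alpha)^{1-\alpha}=\gamma(\kappa/2).
\end{equation}
For $0<\delta<1$, define $\omega$ by $\omega[\varphi(d)+\varphi(d+1)]=\delta(1-\delta)$. By (\ref{eq:ratio}), there is $\delta_0\in(0,1)$ such that
\begin{equation}\label{eq:omega}
2\omega\,\varphi(d+\tfrac12+\omega)>C\delta\qquad\text{for }0<\delta\le\delta_0 .
\end{equation}
Fix such a $\delta$ and a point $\theta_*\in(a,b)$. Put
\[
c_h=h\lfloor\theta_*/h\rfloor,\qquad n=\lceil\zeta V(\theta_*)/h^2\rceil,\qquad Y=\frac{K_n/n-c_h}h .
\]
Stop at $n$ if $Y$ belongs to
\[
B=[-d-\omega,\,-d]\cup[1+d,\,1+d+\omega].
\]
Otherwise stop at $\lceil h^{-3}\rceil$, which exceeds $n$ for small $h$.

Write a parameter value as $\theta=c_h+yh$. Failure to cover $\theta$ requires $|\hth-\theta|\ge dh$. By Chebyshev's inequality at the second stage,
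\begin{equation}\label{eq:Rh}
R(\theta)\le\Pr\{Y\in B,\ |Y-y|\ge d\mid\theta\}+O(h)
\end{equation}
uniformly on $[a,b]$. The variable $Y-y$ has mean $0$ and uniformly bounded variance $V(\theta)/(nh^2)$.

Consider any sequence $h\to0$ and any points $\theta_h=c_h+y_hh\in\cS$. For small $h$ we have $y_h\notin(0,1)$. After passing to a subsequence, either $|y_h|\to\infty$ or $y_h$ is bounded. In the first case, the right side of (\ref{eq:Rh}) tends to $0$ by Chebyshev's inequality. In the second case, $\theta_h\to\theta_*$. The third absolute moments are bounded on $[a,b]$, so by Lyapunov's theorem the distribution function of $Y-y_h$ converges uniformly to that of $\varphi$. One component of $B$ is at distance at least $d+1$ from $y_h$. In the other, only points at distance at least $d$ from $y_h$ are counted in (\ref{eq:Rh}). Both components have length $\omega$. Consequently,
\[
\limsup_{h\to0}\RS\le\omega[\varphi(d)+\varphi(d+1)]=\delta(1-\delta)<\delta .
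\]

On the other hand, $Y\le-d$ implies $U\le c_h$, and $Y\ge1+d$ implies $L\ge c_h+h$. So no early stop covers $c_h+h/2$. The same normal limit, together with (\ref{eq:omega}), gives
\[
\liminf_{h\to0}R(c_h+h/2)\ge2\omega\,\varphi(d+\tfrac12+\omega)>C\delta .
\]
Thus $\RS\le\delta$ and $R^*>C\delta$ for all sufficiently small $h$. \qed

\end{document}
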